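# Output Feedback Stabilization of Slowly Switched Linear Systems at Every Data Rate Above the Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the data rate needed to stabilize a slowly switched linear system from samples of its output. Let $h$ be the largest topological entropy of the modes, and suppose that each mode is stabilizable and is detectable from its samples. Then every rate $R>h$ suffices, provided that the average dwell time is at least a constant times $\varepsilon^{-1}\ln(1/\varepsilon)$, where $\varepsilon$ is the excess rate per sample, capped at $1/2$. Neither the encoder nor the controller observes the mode, and no minimum dwell time is assumed. The closed loop is input-to-state stable, with exponential decay, under disturbances and measurement noise of unknown size. The conditions on the modes and on the rate are necessary. The order of the average dwell time cannot be improved in general: it is necessary for plants with one unstable pole and an input gain that switches between two magnitudes, even if the encoder observes the state and the mode.

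## I. Introduction

A feedback loop closed over a digital link must act on finitely many symbols per unit time. For a single linear plant, the cost of this restriction is known exactly. The data rate must exceed the topological entropy, which is the sum of the positive real parts of the poles [1]–[3]. For a plant that switches among linear modes, the link must also cope with uncertainty about when the dynamics changed.

Liberzon [4] stabilized such plants from quantized samples of the state and samples of the mode, under dwell-time and average dwell-time [5] conditions. Wakaiki and Yamamoto [6] extended this result to output feedback with observable modes. Yang and Liberzon [7] allowed unknown disturbances in the state feedback case and obtained practical input-to-state stability. These papers transmit the mode, and their rate conditions involve matrix norms and are only sufficient. Berger and Jungers [8] removed the minimum dwell time. They assume that the encoder sees the state and the mode, and they choose the sampling frequency and the rate large enough for the given average dwell time. For non-switched plants, input-to-state stability (ISS) is achieved in [9]–[11], and the recent paper [11] leaves switched dynamics for future work.

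Near the entropy, almost no capacity is left for reporting a switch. If the encoder has frequent opportunities to report one, the reserved symbols use up the spare capacity. If it has few, the state grows for a long time under the wrong control. Disturbances add a second conflict. The quantization range must expand quickly when a disturbance arrives, but expanding it that much at every switch would prevent convergence.

This paper resolves both conflicts and strengthens the main theorem of [6] as follows.

- The rate condition becomes the exact one, $R>h$.
- The mode is neither measured nor transmitted, and the dwell-time assumption is removed.
- Observability is weakened to detectability, and asymptotic stability is strengthened to ISS with exponential decay.
- The required average dwell time is $O(\varepsilon^{-1}\ln(1/\varepsilon))$ as the excess rate $\varepsilon$ tends to zero. A matching lower bound holds for a class of plants with one unstable pole.

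We do not optimize the constant in the last bound. At high rates, [4], [6] and [8] may certify smaller average dwell times.

Several ingredients are known. We use zooming [12], successive refinement of the unstable coordinates [1]–[3], and infrequent overflow tests, as in [13]. Trying controllers in a fixed order goes back to switching adaptive control [14]. The bound on the state in terms of the output is a sampled-data version of an argument in [15], and enlarging the range to a fixed level after an overflow appears in [9]–[11]. The lower bound is in the spirit of Berlekamp's volume bound for coding with feedback [16].

Section II states the problem and the results. Section III constructs a finite "trial" of one candidate mode, and Section IV links the trials together. Section V proves ISS, and Section VI proves the lower bounds. An example and concluding remarks follow in Sections VII and VIII.

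*Notation:* We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the induced matrix norm. For a set, $|\cdot|$ is Lebesgue outer measure. A *power gain* is a function $\gamma(s)=C\max\{s^{\alpha},s^{\alpha'}\}$ with $C>0$ and $0<\alpha\le\alpha'$. It satisfies $\gamma(\theta s)\le\theta^\alpha\gamma(s)$ for $0\le\theta\le1$. Sums and compositions of power gains are bounded by power gains.

## II. Output Stabilization Without Mode Information

### A. Plant and Channel

The plant is

$$
\dot x=A_\sigma x+B_\sigma u+w,\qquad y=C_\sigma x+v, \tag{1}
$$

where $x(t)\in\mathbb R^n$. The switching signal $\sigma$ is right-continuous and piecewise constant, with values in $\mathcal P=\{1,\dots,P\}$. It has $N_\sigma(t,s)$ discontinuities in $(s,t]$. The disturbance $w$ and the noise $v$ are measurable and bounded. The number

$$
d=\max\{\sup_t|w(t)|,\ \sup_t|v(t)|\}
$$

is unknown to the designer.

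*Sampling:* The sampling period $\tau_s>0$ is given. At time $k\tau_s$, the encoder knows only $y(0),\dots,y(k\tau_s)$.

*Communication:* At time $k\tau_s$, the encoder sends one of $M_k\ge1$ symbols. The input on $[k\tau_s,(k+1)\tau_s)$ is an integrable function determined by the symbols sent up to that time. The alphabet sizes are given, and for some *rate* $R>0$ and some $b\ge0$ they satisfy

$$
\Big|\sum_{k=i}^{j-1}\ln M_k-R(j-i)\tau_s\Big|\le b\qquad(0\le i<j). \tag{2}
$$

A fixed alphabet has $b=0$. Every $R>0$ is realized with $b=\ln2$ by sending whole bits as evenly as possible. We call an encoder together with a controller a *strategy*.

### B. Main Results

We begin with the modes.

**Assumption 2.1.** For each $p\in\mathcal P$, the pair $(A_p,B_p)$ is stabilizable and the pair $(C_p,e^{A_p\tau_s})$ is detectable in the discrete-time sense.

We fix any gains $K_p$ for which $A_p+B_pK_p$ is Hurwitz. Observability with non-pathological sampling, as assumed in [6], implies the detectability required here.

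The only restriction on switching is an average dwell time.

**Assumption 2.2.** The signal $\sigma$ belongs to the set $\mathcal S(\tau_a,N_0)$ of signals satisfying

$$
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0).
$$

In particular, several switches may occur between two samples.

Let $h_p$ be the sum of $\max\{\operatorname{Re}\lambda,0\}$ over the eigenvalues $\lambda$ of $A_p$, counted with multiplicity, and let $h=\max_ph_p$.

**Assumption 2.3.** $R>h$.

This is weaker than the rate condition of [6]. That condition is $\|e^{A_pk_p\tau_s}W_p^\dagger\|\,\|W_p\|<N$, where $W_p$ is a sampled observability matrix with $k_p$ block rows and left inverse $W_p^\dagger$, and each of the $n_y$ outputs has $N>1$ levels. It implies $\|e^{A_pk_p\tau_s}\|<N$. Since $n\le k_pn_y$, it gives $h_p\tau_s<\ln N^{n_y}$.

Define the excess rate

$$
\varepsilon=\min\{(R-h)\tau_s,\ 1/2\}.
$$

**Theorem 2.4.** *Let Assumptions 2.1 and 2.3 hold. There are a strategy and a constant $C_*$, depending only on the plant, the gains, $\tau_s$ and $b$, with the following property. If*

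$$
\tau_a\ge C_*\tau_s\,\frac{\ln(1/\varepsilon)}{\varepsilon}, \tag{3}
$$

*then for every $N_0$ there are $\omega>0$ and a power gain $\gamma$ such that*

$$
|x(t)|\le e^{-\omega t}\gamma(|x(0)|)+\gamma(d)\qquad(t\ge0) \tag{4}
$$

*for all $x(0)$, $w$, $v$ and all $\sigma$ satisfying Assumption 2.2. The strategy uses the alphabet sizes, but not $\tau_a$, $N_0$ or $d$.*

For $d=0$, (4) gives both conclusions of [6], namely convergence to the origin and Lyapunov stability. The next theorem shows that the assumptions on the modes and the rate are necessary.

**Theorem 2.5.** *Suppose that a strategy achieves $x(t)\to0$ for $d=0$, every $x(0)$ and every constant $\sigma$. Then Assumptions 2.1 and 2.3 hold.*

The order in (3), including the logarithm, is also optimal in general.

**Theorem 2.6.** *Let $h>0$ and $0<(R-h)\tau_s\le1/2$. Suppose that a real row vector $f\ne0$ and a real number $g$ with $|g|>1$ satisfy*

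$$
fA_1=fA_2=hf,\qquad fB_1=g\,fB_2. \tag{5}
$$

*Allow the encoder to observe the whole past and present of $x$ and $\sigma$. If, for some strategy and some $\delta>0$, the trajectories with $d=0$, $|x(0)|\le\delta$ and $\sigma\in\mathcal S(\tau_a,4)$ are uniformly bounded, then*

$$
\tau_a\ge\tau_s\,\frac{\ln(1/\varepsilon)-c_*}{2\varepsilon},
$$

*where $c_*$ depends only on $h\tau_s$, $g$ and $b$.*

Condition (5) holds, for example, for a two-mode plant in which $A_1=A_2$ has exactly one eigenvalue with positive real part and $B_1=gB_2$.

In the proofs we rescale time so that $\tau_s=1$. The letter $c$ denotes constants that depend only on the plant, the gains, the original sampling period and $b$. The letter $C$ denotes constants that may also depend on $\varepsilon$ and $N_0$. Both are at least $1$ and may change between occurrences. A quantity is *polynomial* if it is at most $\varepsilon^{-c}$. Since $\varepsilon\le1/2$, every constant $c$ is polynomial.

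## III. Trial Stage

A trial tests the guess that the mode is $p$ and that the state has norm at most $E$. A correct guess will reduce this bound by the factor $\varepsilon$. An incorrect guess will cost a polynomial factor, with one more such factor for each switch during the trial.

### A. Bounds on the state

Let $\Pi_p$ be the spectral projection of $A_p$ for the eigenvalues with nonnegative real part. By Assumption 2.1, there are $\lambda_0\in(0,1]$, matrices $G_p$ and norms $|\cdot|_p$ such that

$$
\|e^{(A_p+B_pK_p)t}\|+\|e^{A_pt}(I-\Pi_p)\|\le ce^{-\lambda_0t},\qquad
|(e^{A_p}-G_pC_p)x|_p\le e^{-\lambda_0}|x|_p .
$$

**Lemma 3.1.** *There is a constant $c_0\ge1$, depending only on the plant, with the following property. Put $\Phi(\ell)=c_0(1+\ell)^ne^{h\ell}$. Let $t'\le t$, let $s=N_\sigma(t,t')$, and suppose that $|u|\le U$ on $[t',t)$.*

*(a) If $t-t'\le\ell$, then $|x(t)|\le\Phi(\ell)^{s+1}\max\{|x(t')|,U,d\}$.*

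*(b) If $t',t$ are integers and $|y(k)|\le Y$ for $t'\le k<t$, then*

$$
|x(t)|\le c_0^{s+1}\max\{e^{-\lambda_0(t-t')}|x(t')|,\,Y,\,U,\,d\}.
$$

*Proof.* We have $\|e^{A_pt}\|\le c(1+t)^{n-1}e^{ht}$. Variation of constants on each interval of constant mode gives (a).

For (b), put $V_k=|x(k)|_{\sigma(k)}$ and $Z=\max\{Y,U,d\}$. If $\sigma=p$ on $[k,k+1]$, then $x(k+1)$ differs from $(e^{A_p}-G_pC_p)x(k)$ by at most $cZ$. Hence $V_{k+1}\le e^{-\lambda_0}V_k+cZ$. On each of the at most $s$ other sampling intervals, Gronwall's inequality gives the same bound multiplied by $c$. Iterating and summing the geometric series proves (b). ∎

### B. Encoding and control during a trial

In the rest of this section, time is measured from the start of the trial, which is a sampling time.

*1) Frames:* Define

$$
L=\left\lceil\frac{b+\ln(16/\varepsilon)}{h+\varepsilon}\right\rceil .
$$

Then

$$
L\ge c^{-1}\ln(1/\varepsilon),\qquad (h+\varepsilon)L\le c\ln(1/\varepsilon). \tag{6}
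$$

Thus $\Phi(kL)$ is polynomial for every fixed $k$. We can therefore choose an integer $m\ge n$, independent of $\varepsilon$, such that

$$
c_0\Phi(L)e^{-\lambda_0mL}\le\varepsilon^2. \tag{7}
$$

The symbols sent during $[0,mL)$ are ignored. The interval $[(m+j-1)L,(m+j)L)$ is *frame* $j$, for $j=1,\dots,J$. The number $J$ is chosen below. The trial lasts at most $T=(m+J)L$.

The symbols in frame $j$ form one of $M^{(j)}$ words, where $M^{(j)}$ is the product of the alphabet sizes in that frame. Let $\bar N=e^{(h+\varepsilon)L+b}$, which is polynomial, and let $\bar M_j=\min\{M^{(j)},\bar N\}$. Let $n_j$ be the largest odd integer not exceeding $\bar M_j-2$. We use $n_j$ words for data and two further words, called *alarm* and *reset*.

We claim that

$$
\Sigma_j:=\sum_{i=1}^j\ln n_i\ge(h+\varepsilon/2)jL-b. \tag{8}
$$

Compare $\ln\bar M_i$ with $(h+\varepsilon)L$. Each frame with $\bar M_i=\bar N$ has surplus $b$. By (2), each maximal run of other frames has total deficit at most $b$. There is at most one more run than there are frames of the first kind, so $\sum_{i\le j}\ln\bar M_i\ge(h+\varepsilon)jL-b$. Moreover, $\bar M_i\ge16/\varepsilon$ and $n_i\ge\bar M_i-4$, so $\ln n_i\ge\ln\bar M_i-\varepsilon/2$. This proves (8).

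*2) Data words:* Choose a real basis $\zeta_1,\dots,\zeta_{n'}$ of the range of $\Pi_p$ such that $\zeta_l$ lies in the spectral subspace for the eigenvalues of one real part $\lambda_l\ge0$. Then

$$
\sum_l\lambda_l=h_p,\qquad |e^{A_pt}\zeta_l|\le c(1+t)^ne^{\lambda_lt}.
$$

Write $\Pi_px=\sum_lz_l(x)\zeta_l$, and scale the basis so that $|z_l(x)|\le|x|$.

Let $O_p$ be the observability matrix of $(C_p,e^{A_p})$ with $n$ block rows. If $O_px=0$, detectability gives $e^{A_pk}x\to0$, and hence $\Pi_px=0$. Therefore $z(x)=H_pO_px$ for some matrix $H_p$.

The encoder applies $H_p$ to the stacked samples $y(0),\dots,y(n-1)$ and clips each coordinate to $[-E,E]$. Call the result $\bar z$, and put $\bar x_0=\sum_l\bar z_l\zeta_l$. The data words locate $\bar z$ in nested boxes, starting from $[-E,E]^{n'}$. In frame $j$, the current box is cut into $n_j$ equal parts along one coordinate. The data word names a part that contains $\bar z$.

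The coordinate is selected using the weights

$$
\pi_l=\frac{\lambda_l+\varepsilon/(2n')}{h_p+\varepsilon/2},\qquad\sum_l\pi_l=1.
$$

Let $a_l(j)$ be the sum of $\ln n_i$ over the frames $i\le j$ assigned to coordinate $l$. The deviations $a_l(j)-\pi_l\Sigma_j$ sum to zero. We assign frame $j+1$ to the first coordinate whose deviation is nonpositive. Then no deviation ever exceeds $\ln\bar N$, so none falls below $-n\ln\bar N$. By (8),

$$
a_l(j)\ge\Big(\lambda_l+\frac{\varepsilon}{2n}\Big)jL-b-n\ln\bar N. \tag{9}
$$

If $n'=0$, we set $\bar x_0=0$ and use one fixed data word.

*3) Control input:* Let $\hat z(t)$ be the center of the box determined by the frames completed by time $t$, and put $\hat x(t)=\sum_l\hat z_l(t)\zeta_l$. The controller applies

$$
u(t)=K_p\xi(t),\qquad \xi(t)=e^{A_pt}\hat x(t)+\int_0^te^{A_p(t-s)}B_pu(s)\,ds .
$$

Thus $\dot\xi=(A_p+B_pK_p)\xi$ between updates, and $u=0$ on $[0,(m+1)L)$.

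Put $e(t)=e^{A_pt}(\bar x_0-\hat x(t))$ and $\bar x=\xi+e$. Then $\bar x$ is continuous, $\bar x(0)=\bar x_0$, and

$$
\dot{\bar x}=A_p\bar x+B_pu=(A_p+B_pK_p)\bar x-B_pK_pe. \tag{10}
$$

If $j$ frames are complete at time $t$, then $jL\ge t-(m+1)L$ and $|\bar z_l-\hat z_l(t)|\le Ee^{-a_l(j)}$. From (6) and (9),

$$
|e(t)|\le\varepsilon^{-c}E(1+t)^ne^{-\varepsilon t/(2n)}\le\varepsilon^{-c}Ee^{-\nu t},
\qquad \nu:=\frac{\lambda_0\varepsilon}{4n}.
$$

Since $\nu\le\lambda_0/2$, (10) gives a polynomial $\Gamma_0\ge1$, independent of $J$, such that

$$
|\bar x(t)|+|u(t)|+\|e^{A_pt}(I-\Pi_p)\|E\le\Gamma_0Ee^{-\nu t} \tag{11}
$$

throughout the trial. Because $\bar z$ was clipped, (11) holds whatever the true mode and state may be.

Let $J$ be the smallest positive integer for which $\Gamma_0e^{-\nu T}\le\varepsilon/2$. By (6),

$$
T\le c\,\varepsilon^{-1}\ln(1/\varepsilon). \tag{12}
$$

*4) Output test:* Put $\bar c=1+\max_p\|C_p\|$ and $\Gamma_1=2\bar c\,\Gamma_0$. For a parameter $\eta\in(0,1)$, define

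$$
\varphi(E)=\max\{E,E^{1-\eta}\}.
$$

At the start of each frame, let $Y$ be the largest norm of an output sample so far in the trial. During that frame the encoder sends

- the data word, if $Y\le\Gamma_1E$;
- the alarm word, if $\Gamma_1E<Y\le\Gamma_1\varphi(E)$;
- the reset word, if $Y>\Gamma_1\varphi(E)$.

In the last two cases the trial *fails* and stops at the end of that frame. If all $J$ frames carry data, the trial *succeeds*.

### C. Outcome of a trial

Let $x^+$ be the state at the end of the trial. Let $s$ be the number of switches after its start, up to and including its end. Put $D=(1+T)e^{T\max_p\|A_p\|}$.

**Lemma 3.2.** *There are a positive integer $\kappa\le c$ and a number $\varrho\in(0,1)$, which may depend on $\varepsilon$, such that the following statements hold with $\Gamma=\varepsilon^{-\kappa}$. Neither number depends on $\eta$, $p$, $E$ or the starting time.*

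*(i) If $\sigma=p$ throughout the trial, $|x(0)|\le E$ and $d\le\varrho E$, then the trial succeeds and $|x^+|\le\varepsilon E$.*

*(ii) If $\max\{|x(0)|,d\}\le\varrho E$, then for any $\sigma$ the trial succeeds, $u=0$, and $|x(t)|\le D\max\{|x(0)|,d\}$ throughout.*

*(iii) Throughout every trial, $|x(t)|\le\Gamma^{s+1}\max\{|x(0)|,E,d\}$.*

*(iv) If the trial succeeds, then*

$$
|x^+|\le\Gamma^s\max\{\varepsilon^2|x(0)|,\ \Gamma E,\ \Gamma d\}.
$$

*If it ends with an alarm, the same bound holds with $\varphi(E)$ in place of $E$.*

*Proof.* (i) Before clipping, the encoder's vector differs from $z(x(0))$ by at most $cd$. Clipping does not increase this error, because $|z(x(0))|\le E$. By (10),

$$
x(t)-\bar x(t)=e^{A_pt}(I-\Pi_p)x(0)+e^{A_pt}(\Pi_px(0)-\bar x_0)+\int_0^te^{A_p(t-t')}w(t')\,dt'.
$$

Hence (11) gives $|x(t)|\le\Gamma_0Ee^{-\nu t}+cDd$. Choose $\varrho$ so that $cD\varrho\le\varepsilon/2$. Then $|x|\le2\Gamma_0E$ and $|y|\le\Gamma_1E$, so every test is passed. The choice of $T$ gives $|x^+|\le\varepsilon E$.

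(ii) As long as $u=0$, the stated bound on $x$ follows from Gronwall's inequality. In particular, $|\bar z|\le cD\varrho E$. Decrease $\varrho$ so that this is less than $E\bar N^{-J}$ and so that $\bar cD\varrho\le\Gamma_1$. Since each $n_j$ is odd, every data word selects the central part. Thus $\hat x=0$ and $u=0$ throughout, and every test is passed.

(iii) Let $k$ be the time of the last passed test, or $k=0$ if there is none. The trial ends by time $k+(m+1)L$. Apply Lemma 3.1(b) from $0$ to $\min\{k,\lfloor t\rfloor\}$, and Lemma 3.1(a) from there to $t$. With (11), this gives

$$
|x(t)|\le\big(c_0\Phi((m+1)L)\big)^{s+1}\max\{|x(0)|,\Gamma_1E,d\}.
$$

It suffices to take $\Gamma\ge c_0\Phi((m+1)L)\Gamma_1$, and the right side is polynomial.

(iv) The last test takes place at a time $k\ge mL$, and the trial ends at $k+L$. At that test $Y\le\Gamma_1E'$, where $E'=E$ for a success and $E'=\varphi(E)$ for an alarm. The two parts of Lemma 3.1 give

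$$
|x^+|\le(c_0\Phi(L))^{s+1}\max\{e^{-\lambda_0mL}|x(0)|,\Gamma_1E',d\}.
$$

Now use (7) and the choice of $\Gamma$. ∎

## IV. Supervision Stage

### A. Update of the mode and the range

Set

$$
\bar\rho=\Gamma/\varepsilon,\qquad\Lambda=\Gamma\bar\rho,\qquad a=1+(2\kappa+2)(P+1),\qquad\eta=\frac1{2a}.
$$

The trials run consecutively. Trial $i$ occupies $[t_i,t_{i+1}]$ and uses the pair $(p_i,E_i)$. We start with $t_0=0$, $p_0=1$ and $E_0=1$, and put

$$
E_{i+1}=\begin{cases}
\varepsilon E_i&\text{after a success},\\
\Lambda E_i&\text{after an alarm},\\
\Lambda\max\{E_i,1\}&\text{after a reset}.
\end{cases}
$$

After a success, the candidate mode is kept. After a failure, it advances one step in the cyclic order on $\mathcal P$. Both ends of the channel can compute these updates from the transmitted words, so the strategy is now completely specified.

For the analysis, write

$$
x_i=x(t_i),\quad s_i=N_\sigma(t_{i+1},t_i),\quad \rho_i=|x_i|/E_i,\quad r_i=\max\{1,\rho_i/\bar\rho\}.
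$$

Let $q_i=\max\{1,1/E_i\}$ if trial $i$ ends with a reset, and $q_i=1$ otherwise. Every failure then gives $E_{i+1}=\Lambda q_iE_i$. We call trial $i$ *clean* if $d\le\varrho E_i$.

**Lemma 4.1.** *Every clean trial satisfies*

$$
r_{i+1}\le\Gamma^{s_i}\max\{\varepsilon r_i,1\}. \tag{13}
$$

*If it fails, then also*

$$
\rho_{i+1}\le\Gamma^{s_i}r_i/q_i,\qquad q_i^\eta\,r_{i+1}\le\Lambda\Gamma^{s_i}r_i. \tag{14}
$$

*Proof.* For a success, Lemma 3.2(iv) gives $\rho_{i+1}\le\Gamma^{s_i}\max\{\varepsilon\rho_i,\bar\rho\}$, which proves (13).

For a failure, Lemma 3.2(iii) bounds the state throughout the trial by $\Lambda\Gamma^{s_i}r_iE_i$. This gives the first inequality in (14). Since $1/\bar\rho\le\varepsilon$, it also gives (13).

It remains to prove the second inequality in (14). It follows from (13) if $q_i=1$, and from the first inequality if $r_{i+1}>1$. In the remaining case, $r_{i+1}=1$ and the trial ends with a reset at $E_i=1/q_i<1$. The reset test gives

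$$
\Gamma_1E_i^{1-\eta}<Y\le\bar c\,\Lambda\Gamma^{s_i}r_iE_i .
$$

Since $\bar c\le\Gamma_1$, we obtain $q_i^\eta\le\Lambda\Gamma^{s_i}r_i$. ∎

### B. Number and cost of failures

**Lemma 4.2.** *There is a constant $c_1\ge\kappa$, independent of $\varepsilon$ and $N_0$, with the following property. If trials $i,\dots,j-1$ are clean and $S=N_\sigma(t_j,t_i)$, then*

$$
\max\{|x_j|,E_j\}\le\varepsilon^{\,j-i-c_1(1+S)}\,r_i^{a'}E_i,\qquad a'=a+2a^2. \tag{15}
$$

*If none of these trials ends with a reset, $a'$ may be replaced by $a$.*

*Proof.* Call trial $k$ *regular* if $s_k=0$ and $r_k=1$. Put $\Omega_k=\lceil\log_{1/\varepsilon}r_k\rceil$. By (13),

$$
\Omega_{k+1}\le\max\{\Omega_k-1,0\}+\kappa s_k.
$$

Summing shows that at most $\Omega_i+\kappa S$ of the trials have $r_k>1$. The number $I$ of irregular trials is therefore at most $\Omega_i+(\kappa+1)S$.

The regular trials form at most $I+1$ runs, and the true mode is constant during each run. By (14), a regular failure leaves $\rho\le1$. After at most $P$ failures in a run, one of them has also set the candidate equal to the true mode. By Lemma 3.2(i), all later trials of that run succeed and preserve $\rho\le1$. Hence the total number $F$ of failures satisfies

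$$
F\le I+P(I+1)\le(P+1)\big(\log_{1/\varepsilon}r_i+2+(\kappa+1)S\big).
$$

Since $\Lambda/\varepsilon=\varepsilon^{-(2\kappa+2)}$, it follows that

$$
(\Lambda/\varepsilon)^F\le\varepsilon^{-c(1+S)}r_i^{a-1}. \tag{16}
$$

Put $Q=q_i\cdots q_{j-1}$. The update rule gives $E_j=\varepsilon^{j-i}(\Lambda/\varepsilon)^FQE_i$, and (13) gives $r_j\le\Gamma^Sr_i$. Therefore

$$
\max\{|x_j|,E_j\}\le\bar\rho\,r_jE_j\le\varepsilon^{\,j-i-c(1+S)}r_i^aQE_i.
$$

If there is no reset, $Q=1$. In general, multiply the second inequality in (14) over the failures and the inequality $r_{k+1}\le\Gamma^{s_k}r_k$ over the successes. The product telescopes, and (16) gives

$$
Q^\eta\le\Lambda^F\Gamma^Sr_i\le\varepsilon^{-c(1+S)}r_i^a .
$$

As $1/\eta=2a\le c$, this proves (15). ∎

### C. Convergence while the trials are clean

From now until the end of Section V, assume that

$$
\tau_a\ge2c_1T.
$$

By (12), this follows from (3) for a suitable $C_*$. Each trial lasts at most $T$, so $s_i\le N_0+1$, and $S=N_\sigma(t_j,t_i)$ satisfies

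$$
\Gamma^S\le\varepsilon^{-c_1S}\le C\varepsilon^{-(j-i)/2}. \tag{17}
$$

For clean trials $i,\dots,j-1$, Lemma 4.2 now gives

$$
\max\{|x_j|,E_j\}\le C\varepsilon^{(j-i)/2}r_i^{a'}E_i, \tag{18}
$$

again with $a$ in place of $a'$ if there is no reset. The next lemma provides a bound that vanishes with the state and the disturbance.

**Lemma 4.3.** *There is a power gain $\gamma_0$ such that, whenever $1\le E_i\le\Lambda$ and trials $i,\dots,j-1$ are clean,*

$$
|x_j|\le\varepsilon^{(j-i)/2}\gamma_0(\mu),\qquad\mu=\max\{|x_i|,d\}.
$$

*Proof.* If $\mu\ge\varrho$, use (18) and $r_i\le\mu/\varrho$. If $\mu=0$, the state stays at zero by Lemma 3.2(ii).

Otherwise, let $k\ge0$ be the largest integer with $(D/\varepsilon)^k\mu\le\varrho$. Then $\varepsilon^k\le C\mu^\alpha$, where $\alpha=\ln(1/\varepsilon)/\ln(D/\varepsilon)$. Induction with Lemma 3.2(ii) shows that, for $0\le l\le k$,

$$
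E_{i+l}=\varepsilon^lE_i,\qquad\max\{|x_{i+l}|,d\}\le D^l\mu\le\varrho E_{i+l}.
$$

For $j\le i+k$, this gives $|x_j|\le D^k\mu\le\varepsilon^k$. For $j>i+k$, apply (18) from the index $i+k$, where $r_{i+k}=1$. In both cases,

$$
|x_j|\le C\varepsilon^{k/2}\varepsilon^{(j-i)/2}\le C\mu^{\alpha/2}\varepsilon^{(j-i)/2}. \qquad ∎
$$

## V. Input-to-State Stability

When $d=0$, every trial is clean. When $d>0$, the range can fall below the level of the disturbance. We first show that the reset word keeps the state under control in that situation. Define

$$
d_i=\max\{d,\ \varepsilon^{i/2}|x_0|\},
$$

and call trial $i$ *low* if $\varrho E_i<d_i$. A trial that is not low is clean.

**Lemma 5.1.** *If trial $l$ is low, then $|x_{l+1}|\le C\max\{d_l^{1-\eta},d_l^2\}$.*

*Proof.* Put

$$
\psi_i=\max\{\varphi(E_i),\min\{d,1\}\},\qquad\chi_i=|x_i|/\psi_i,\qquad\bar d=\max\{d,1\}.
$$

Then $\psi_0=1$, $E_i\le\psi_i$ and $d\le\bar d\psi_i$. After a success or an alarm, $\psi_{i+1}\ge\varepsilon\psi_i$, and we use Lemma 3.2(iv). After a reset, $\psi_{i+1}\ge\Lambda\psi_i$, and we use Lemma 3.2(iii). In each case,

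$$
\chi_{i+1}\le\Gamma^{s_i}\max\{\varepsilon\chi_i,\ \bar\rho\,\bar d\}.
$$

Iterating and using (17), we obtain $\chi_l\le C\max\{1,d_l\}$. Lemma 3.2(iii) then gives $|x_{l+1}|\le C\psi_l\max\{1,d_l\}$. For a low trial, $\psi_l\le\varphi(d_l)/\varrho$, which completes the proof. ∎

*Proof of Theorem 2.4.* We claim that there are $\theta\in(0,1)$ and a power gain $\gamma_1$ such that, for every $j$,

$$
|x_j|\le\theta^{\,j-l}\gamma_1(d_l)\quad\text{for some }l\in\{0,\dots,j\}. \tag{19}
$$

If no trial before $j$ is low, Lemma 4.3 gives (19) with $l=0$. Otherwise, let $l<j$ be the last low trial and put $i=l+1$. If $j=i$, Lemma 5.1 applies.

Suppose that $j>i$. Then trials $i,\dots,j-1$ are not low. In particular, they are clean and $E_i\ge\varepsilon^{1/2}d_l$. By Lemma 5.1,

$$
r_i\le C\max\{d_l^{-\eta},d_l\}. \tag{20}
$$

We distinguish three cases, using a threshold $\delta_0\in(0,\varrho]$ that is fixed in the first.

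*Case 1: $d_l<\delta_0$ and trial $l$ does not end with a reset.* Here $E_i\le\Lambda d_l/\varrho$. Let $k$ be the first trial among $i,\dots,j-1$ that ends with a reset, or $k=j$ if there is none. Since $a\eta=1/2$, the reset-free form of (18) and (20) give

$$
\max\{|x_k|,E_k\}\le C'\varepsilon^{(k-l)/2}d_l^{1/2},
$$

where $C'$ does not depend on $\delta_0$. Set $\delta_0=\min\{\varrho,(C')^{-2}\}$.

If $k=j$, this proves (19). If $k<j$, then $E_k\le1$, and so $E_{k+1}=\Lambda$. Since trial $k$ is clean, Lemma 3.2(iii) gives $\max\{|x_{k+1}|,d\}\le C\varepsilon^{(k-l)/2}d_l^{1/2}$. Lemma 4.3 now yields

$$
|x_j|\le\varepsilon^{(j-k-1)/2}\,\gamma_0\big(C\varepsilon^{(k-l)/2}d_l^{1/2}\big),
$$

which implies (19) because $\gamma_0$ is a power gain.

*Case 2: $d_l<\delta_0$ and trial $l$ ends with a reset.* Here $E_l<1$ and $E_i=\Lambda$. Lemmas 5.1 and 4.3 give (19).

*Case 3: $d_l\ge\delta_0$.* Here $E_i\le Cd_l$ and $r_i\le Cd_l$. By (18), $|x_j|\le C\varepsilon^{(j-l)/2}d_l^{a'+1}$, and (19) follows.

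This proves the claim. Since $\gamma_1(d_l)\le\gamma_1(d)+\varepsilon^{\alpha l/2}\gamma_1(|x_0|)$ for some $\alpha>0$, there is $\theta_1\in(0,1)$ such that

$$
|x_j|\le\theta_1^{\,j}\gamma_1(|x_0|)+\gamma_1(d).
$$

Finally, let $t\in[t_j,t_{j+1}]$. Use Lemma 3.2(ii) if $\max\{|x_j|,d\}\le\varrho E_j$, and Lemma 3.2(iii) otherwise. In both cases $|x(t)|\le C\max\{|x_j|,d\}$. Since $j\ge t/T-1$, we obtain (4). ∎

## VI. Lower Bounds

In this section $d=0$. We use outer measure, so the encoder need not be measurable. A word of length $k$ determines the input on $[0,k)$.

### A. Conditions on the modes and the rate

The arguments in this subsection are the standard ones for a single mode; see [1]–[3].

*Proof of Theorem 2.5.* Fix $\sigma\equiv p$. If $(A_p,B_p)$ is not stabilizable, some component of the state is unaffected by the input and does not decay. If detectability fails, there is an unobservable vector $x_0$ with $e^{A_pk}x_0\not\to0$. The trajectories from $0$ and from $x_0$ produce the same samples and inputs, so they cannot both converge to zero.

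Suppose now that $R\le h$. Then $h>0$. Choose $p$ with $h_p=h$, and consider the initial states in a cube in the range of $\Pi_p$, which has dimension $n'\ge1$. Let $X_k$ be the set of those for which $|\Pi_px(j)|\le\delta$ at all integers $j\ge k$.

There are at most $e^{Rk+b}$ words of length $k$. For each word, the map $x(0)\mapsto\Pi_px(k)$ is affine with determinant $e^{hk}$. Hence $|X_k|\le c\,\delta^{n'}$ for every $k$. The sets $X_k$ increase to the whole cube, and outer measure is continuous along increasing unions. For small $\delta$, this is a contradiction. ∎

### B. Average dwell time

The idea is that a switch can carry the state out of the cell described by the symbols already sent. Switches at well-separated times produce disjoint sets of this kind, and the channel must cover all of them. The symbols $T$, $D$, $G$, $J$, $\rho$, $\theta$ and $\zeta$ are redefined in this subsection, and $c$ depends only on $h$, $g$ and $b$.

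*Proof of Theorem 2.6.* Write $x$ for $fx$ and $u$ for $fB_2u$. Then

$$
\dot x=hx+gu\ \text{ in mode 1},\qquad \dot x=hx+u\ \text{ in mode 2}.
$$

Put $T=\lceil\max\{2\tau_a,1/\varepsilon\}\rceil$ and $G=e^{\varepsilon T+b}$. Any $k\le T$ consecutive transmissions allow at most $Ge^{hk}$ words.

Divide time into blocks $[iT,(i+1)T)$. Consider the signals that, in each block, equal $1$ on a nonempty initial interval and $2$ on the possibly empty remainder. They have at most two switches per block, so they belong to $\mathcal S(\tau_a,4)$. A *run* is a closed-loop trajectory with such a signal and an initial state of norm at most $\delta$.

For a word $\mathbf v$ of length $k$, let $X(\mathbf v)$ be the set of values $x(k)$ of the runs that produce $\mathbf v$. Let $V$ be the supremum of $|X(\mathbf v)|$ over the words whose length is a multiple of $T$, including the empty word. Let $D$ be the supremum of $|x(k)|$ over all runs and integers $k$ such that $\sigma=1$ on $[T\lfloor k/T\rfloor,k)$. Both numbers are positive, and both are finite by hypothesis.

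*Step 1: $D\le cGV$.* Choose a run and a time $k$ as in the definition of $D$, with $|x(k)|\ge(1+e^{-h})D/2$. Continue the run in mode 1, and put

$$
U=\int_k^{k+1}e^{h(k+1-s)}u(s)\,ds.
$$

Since $|e^hx(k)+gU|\le D$, we have $|U|\ge D/c$.

Now switch to mode 2 at a time $t\in(k,k+1]$. The symbols sent up to time $k$ are unchanged, and

$$
x(k+1)=e^hx(k)+U+(g-1)\int_k^te^{h(k+1-s)}u(s)\,ds .
$$

As $t$ varies, these values cover an interval of length $|g-1||U|$. Remain in mode 2 for the $j<T$ steps left in the block. There are at most $Ge^{hj}$ continuations of the word, and under each of them the final state is an affine function of $x(k+1)$ with slope $e^{hj}$. Hence $V\ge|g-1||U|/G$, as required.

*Step 2: An upper bound for one block.* Choose a word $\mathbf v_0$ that ends at a block boundary and has $|X(\mathbf v_0)|\ge V/2$. Measure time from this boundary. From now on, words are continuations of $\mathbf v_0$.

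For each $z\in X(\mathbf v_0)$, fix one past that produces $\mathbf v_0$ and reaches $z$. Its continuation in mode 1 is the *nominal run* of $z$. Along this run,

$$
e^{-ht}x(t)=z-m_z(t),\qquad m_z(t)=-g\int_0^te^{-hs}u(s)\,ds .
$$

For a word $\mathbf v$ of length $k\le T$, let $m_{\mathbf v}$ be the value at time $k$ of this integral expression for the input determined by $\mathbf v$. Let $\mathcal C_{\mathbf v}$ be the set of those $z$ whose nominal run produces $\mathbf v$. Then

$$
|z-m_{\mathbf v}|\le De^{-hk}\qquad(z\in\mathcal C_{\mathbf v}). \tag{21}
$$

Modify the nominal run by switching to mode 2 at a time $t\in(0,T]$, where $t=T$ means no switch. If the modified run produces the word $\mathbf w$ of length $T$, direct integration gives

$$
ge^{-hT}x(T)=\zeta(z,t)-m_{\mathbf w},\qquad\zeta(z,t):=m_z(t)+g\,(z-m_z(t)).
$$

Let $Z_{\mathbf w}$ be the set of values $\zeta(z,t)$ of the modified runs that produce $\mathbf w$. By the definition of $V$, we have $|Z_{\mathbf w}|\le|g|e^{-hT}V$. Therefore

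$$
\sum_{\mathbf w}|Z_{\mathbf w}|\le|g|GV. \tag{22}
$$

*Step 3: Disjoint intervals.* Put $\theta=(|g|-1)/3$, and let $\Delta$ be the smallest positive integer with

$$
(|g|+1)De^{-h\Delta}<\frac{\theta V}{8G}.
$$

Step 1 gives $\Delta\le c(1+\ln G)$. Put $J=\max\{\lfloor T/\Delta\rfloor-1,0\}$.

Call a word $\mathbf v$ *large* if its length $k$ belongs to $\{\Delta,2\Delta,\dots,J\Delta\}$ and $|\mathcal C_{\mathbf v}|\ge Ve^{-hk}/(4G)$. For each such $k$, the cells $\mathcal C_{\mathbf v}$ cover $X(\mathbf v_0)$, and the words that are not large contribute at most $V/4$. Thus

$$
\sum_{\mathbf v\text{ large, of length }k}|\mathcal C_{\mathbf v}|\ge V/4. \tag{23}
$$

For a large word $\mathbf v$ of length $k$, let $\rho_{\mathbf v}=\sup\{|z-m_{\mathbf v}|:z\in\mathcal C_{\mathbf v}\}$. Then $\rho_{\mathbf v}\ge|\mathcal C_{\mathbf v}|/2$, and hence

$$
(|g|+1)De^{-h(k+\Delta)}<\theta\rho_{\mathbf v}. \tag{24}
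$$

Since $|g|=1+3\theta$, there is $z\in\mathcal C_{\mathbf v}$ with

$$
|\zeta(z,k)-m_{\mathbf v}|=|g||z-m_{\mathbf v}|\ge(1+2\theta)\rho_{\mathbf v}.
$$

On the other hand, $T\ge k+\Delta$, so (21) and (24) give

$$
|\zeta(z,T)-z|=|g-1||z-m_z(T)|<\theta\rho_{\mathbf v}.
$$

Consequently $|\zeta(z,T)-m_{\mathbf v}|<(1+\theta)\rho_{\mathbf v}$. By continuity, the values $\zeta(z,t)$ for $k\le t\le T$ cover one of the two intervals that form the set

$$
\{\zeta:\ (1+\theta)\rho_{\mathbf v}\le|\zeta-m_{\mathbf v}|\le(1+2\theta)\rho_{\mathbf v}\}.
$$

Call this interval $I_{\mathbf v}$. A switch at a time $t\ge k$ does not affect the first $k$ symbols, so

$$
I_{\mathbf v}\subset\bigcup_{\mathbf w\text{ extends }\mathbf v}Z_{\mathbf w},\qquad|I_{\mathbf v}|\ge\frac\theta2|\mathcal C_{\mathbf v}|. \tag{25}
$$

Suppose that a large word $\mathbf v'$ properly extends $\mathbf v$, and take $z'\in\mathcal C_{\mathbf v'}\subset\mathcal C_{\mathbf v}$. Every point of $I_{\mathbf v'}$ is within $(2+2\theta)\rho_{\mathbf v'}$ of $z'$. By (21) and (24), this distance is less than $\theta\rho_{\mathbf v}$. Such a point is therefore at distance less than $(1+\theta)\rho_{\mathbf v}$ from $m_{\mathbf v}$, so $I_{\mathbf v'}\cap I_{\mathbf v}=\emptyset$.

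*Step 4: Conclusion.* The intervals belonging to the large prefixes of any one word $\mathbf w$ are pairwise disjoint. By (25) and (23),

$$
\sum_{\mathbf w}|Z_{\mathbf w}|\ \ge\ \sum_{\mathbf v\text{ large}}\ \sum_{\mathbf w\text{ extends }\mathbf v}|Z_{\mathbf w}\cap I_{\mathbf v}|\ \ge\ \sum_{\mathbf v\text{ large}}|I_{\mathbf v}|\ \ge\ \frac{J\theta V}{8}.
$$

Comparison with (22) gives $J\le cG$. Therefore

$$
T\le(J+2)\Delta\le cG(1+\ln G).
$$

Since $\ln G=\varepsilon T+b$ and $\varepsilon T\ge1$, this implies $1/\varepsilon\le ce^{\varepsilon T}$. Finally, $\varepsilon T\le2\varepsilon\tau_a+2$, so $2\varepsilon\tau_a\ge\ln(1/\varepsilon)-c$. ∎

## VII. Numerical Example

The example of [6] has $\tau_s=0.5$ and

$$
A_1=\begin{bmatrix}0&-1\\-1&-2\end{bmatrix},\quad B_1=\begin{bmatrix}1\\-1\end{bmatrix},\quad C_1=\begin{bmatrix}1&1\end{bmatrix},
$$

$$
A_2=\begin{bmatrix}1&2\\-2&-1\end{bmatrix},\quad B_2=\begin{bmatrix}-2\\1\end{bmatrix},\quad C_2=\begin{bmatrix}1&-1\end{bmatrix}.
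$$

It satisfies Assumption 2.1. The eigenvalues of $A_1$ are $-1\pm\sqrt2$, and those of $A_2$ are $\pm i\sqrt3$. Hence $h\tau_s=(\sqrt2-1)/2\approx0.207$, and

$$
\tfrac14\ln2\approx0.173<h\tau_s<0.231\approx\tfrac13\ln2 .
$$

The condition in [6] calls for a six-symbol output alphabet at every sampling time, in addition to the mode. By Theorem 2.4, one bit at every third sampling time is enough for sufficiently large $\tau_a$, with no mode information. By Theorem 2.5, one bit at every fourth sampling time is not enough for any $\tau_a$. This comparison concerns the rate only. We do not claim the value $\tau_a>5.55$ obtained in [6] with eleven quantization levels.

For the scalar plant $\dot x=x+B_\sigma u$, $y=x$, with $B_1=2$ and $B_2=1$, Theorems 2.4 and 2.6 both apply. For fixed $\tau_s$, $b$ and $N_0\ge4$, the infimum of the average dwell times that permit (4) is therefore

$$
\Theta\Big(\frac1{R-1}\ln\frac1{R-1}\Big)\qquad\text{as }R\downarrow1 .
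$$

## VIII. Concluding Remarks

Over a channel of positive rate satisfying (2), a switched linear system can be stabilized from output samples for all sufficiently large average dwell times exactly when its modes are stabilizable, they are detectable from their samples, and the rate exceeds their largest entropy. Under these conditions ISS is achievable without observing the mode. An average dwell time of order $\varepsilon^{-1}\ln(1/\varepsilon)$ always suffices, and this order is necessary for the unstable plants satisfying (5) when $N_0\ge4$. We have not determined the best constant for a given plant, or which other plants require the logarithmic factor.
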